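# Asymptotically Sharp Degree Bounds for Separating Point Clouds and Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant polynomials of high enough degree tell apart any two $n$-point clouds that are not related by a rigid motion and a relabeling. In dimension $d$ the required degree was known to lie between about $n^2/4$ and $6dn^2$. For weighted graphs it was known to lie between about $n^2/8$ and $5n^3/2$. We determine both quantities asymptotically. The separation degree of weighted graphs on $n$ vertices is $(1/4+o(1))n^2$. That of point clouds under $O(d)$ or $E(d)$ is $(1/2+o(1))n^2$, uniformly over all $d\ge2$. The same holds for proper motions when $d\le n/\log^2n$, but fails for $SO(d)$ when $d$ is close to $n$.

## 1 Introduction

Many equivariant networks for molecules and shapes can express the invariant polynomials up to a degree set by their representation order. Guarantees that such a network distinguishes all inputs therefore rest on an algebraic question: up to which degree are invariants needed?

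Hordan, Derksen, Petrache and Dym (2026) proved that for $n$ points in $\mathbb R^d$ this degree is at least $n^2/4-1$ and at most $6dn^2$. They deduced a quadratic lower bound and a cubic upper bound for weighted graphs, and left the gap open. We close the gap, including the leading constant. Two concentric regular polygons in the plane turn out to be asymptotically as hard to separate as any configuration in any dimension.

Our main results are:

1. The separation degree of weighted graphs is $(1/4+o(1))n^2$ (Theorem 2).
2. For $O(d)$ and $E(d)$, the separation degree of point clouds is $(1/2+o(1))n^2$, with an error term independent of $d\ge 2$ (Theorem 3).
3. The same holds for $SO(d)$ and $SE(d)$ if $d\le n/\log^2n$. For $SO(d)$ some restriction on $d$ is necessary (Remark 4).

### 1.1 Related Work

**Invariant theory.** The closest work is Hordan et al. (2026). From it we take the two-polygon example, the passage to Gram matrices, and the idea of summing Lagrange indicators over all labelings. Göbel (1995) and Thiéry (2000) give bounds of order $n^4$ for generators of the graph invariants. Grochow and Urisman (2026) relate separating invariants of bounded degree to subgraph counts.

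**Methods.** Our functions of labeled vertices are the partially labeled homomorphism functions of Freedman, Lovász and Schrijver (2007). We use a Cayley–Bacharach theorem of Banerjee (2024); see Bigatti, Geramita and Migliore (1994) for earlier results of this kind. Appendix B uses the generic graph and the core of a correspondence, as studied by Krishnamoorthy (2017). The sparsification in Appendix D adapts Zemlyachenko's valence reduction (Zemlyachenko, Korneenko and Tyshkevich, 1985). Lemma 5 is a standard counting argument (compare Felszeghy, Ráth and Rónyai, 2006). The extremal monomial argument in Appendix D.3 is a standard form of the partial derivative method (Nisan and Wigderson, 1997).

### 1.2 Notation

For a group $G$ acting on a real vector space $V$, the *separation degree* $D(G,V)$ is the least $D$ such that invariant polynomials of degree at most $D$ distinguish any two orbits. Point clouds are elements of $\mathbb R^{d\times n}$. The group $H\times S_n$ moves and permutes their columns, where $H$ is one of $O(d)$, $SO(d)$, $E(d)$, $SE(d)$. Weighted graphs are elements of the space $\mathcal H_n$ of real symmetric $n\times n$ matrices, on which $S_n$ acts by conjugation. Square brackets denote the indicator of a condition.

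## 2 Sharp Degree Bounds for Separating Polynomials

We first prove the lower bound, then state the upper bound for graphs, and finally transfer it to point clouds.

### 2.1 Lower Bound for Point Clouds

**Theorem 1.** *Let $d\ge2$ and $n\ge7$. For each of the four groups $H$,*
$$D(H\times S_n,\mathbb R^{d\times n})\ge n^2/2-8 .$$

*Proof.* Write $n=p+q$ with $p,q\ge3$ coprime and $p-q\in\{1,2,4\}$. In a plane $\mathbb C\subseteq\mathbb R^d$, let $X(z,w)$ consist of the $p$ points $ze^{2\pi ij/p}$ and the $q$ points $we^{2\pi ij/q}$. An invariant restricts to a combination of monomials $z^a\bar z^{a'}w^b\bar w^{b'}$. Cyclic relabeling of each polygon gives $p\mid a-a'$ and $q\mid b-b'$. Rotation invariance gives $a-a'=b'-b$.

An invariant of degree below $2pq$ therefore depends only on $|z|$ and $|w|$. But $X(1,1)$ has two coinciding points, while $X(1,w)$ has none for a generic $w$ with $|w|=1$. Hence the separation degree is at least $2pq\ge n^2/2-8$. ∎

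### 2.2 Upper Bound for Weighted Graphs

A cloud is determined up to $O(d)$ by its Gram matrix, whose entries are quadratic. Thus $D(O(d)\times S_n,\mathbb R^{d\times n})\le2D(S_n,\mathcal H_n)$, and Theorem 1 gives the lower bound in our main theorem.

**Theorem 2.** *As $n\to\infty$,*
$$n^2/4-4\ \le\ D(S_n,\mathcal H_n)\ \le\ (1/4+o(1))\,n^2 .$$

*Proof idea.* We label vertices in three stages, and pay in degree for every condition imposed on them.

1. Vertices that are expensive to single out lie on algebraic curves of bounded degree. The edges between them define a correspondence on these curves, which we show has finite classes. Ramification at infinity then shows that a class of $M$ vertices can be entered at degree about $nM/4$. If $r$ vertices remain afterwards, this stage costs about $n(n-r)/4$.
2. A weighted greedy procedure removes the remaining abundance of distinct edge weights. It costs about $r^2/4$.
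3. What is left is a sparse perturbation of a colored blow-up, which is resolved in degree $o(n^2)$.

Since $n(n-r)+r^2\le n^2$, the bound follows. The full proof is in Appendices A–D.

### 2.3 Upper Bound for Point Clouds

**Theorem 3.** *As $n\to\infty$,*
$$D(H\times S_n,\mathbb R^{d\times n})=(1/2+o(1))\,n^2 .$$
*This holds uniformly in $d\ge2$ for $H\in\{O(d),E(d)\}$, and uniformly in $2\le d\le n/\log^2n$ for $H\in\{SO(d),SE(d)\}$.*

*Proof idea.* Centering is linear, so translations can be ignored. For $O(d)$ we apply Theorem 2 to Gram matrices. For $SO(d)$ we must also separate a cloud from its mirror image, which we do by inserting a determinant before the third stage. The details are in Appendix A.3.

**Remark 4.** For $d\le n$ we have $D(SO(d)\times S_n,\mathbb R^{d\times n})\ge d^2$. Place one point at position $s_i$ on the $i$-th axis, and all other points at the origin. For distinct positive $s_i$ this cloud is not equivalent to its mirror image. The reflection-odd part of an invariant restricts to a polynomial that is alternating and odd in each $s_i$. It is therefore divisible by $\prod_is_i\prod_{i<j}(s_i^2-s_j^2)$, which has degree $d^2$.

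## 3 Conclusion, Limitations and Future Work

We found the leading term of the separation degree for weighted graphs, and for point clouds in all dimensions at once. The proof gives no explicit rate for the error term, so it does not improve the known bounds at a specified small $n$. It also concerns separation only, and does not bound the degrees of generators.

We do not determine the exact value for graphs. A natural candidate for large $n$ is $\max\{\operatorname{lcm}(p,q):p+q\le n\}$. The leading constant for $SO(d)$ with $d$ proportional to $n$ also remains open.

## A Reduction to Three Propositions

### A.1 Conventions

We argue along an arbitrary sequence of pairs $A,B\in\mathcal H_n$ with $n\to\infty$, and pass to subsequences freely. Fix a small $\varepsilon>0$ and put $\delta=\varepsilon^3$. Implied constants may depend on $\varepsilon$ and on the sequence, except in $O(\varepsilon)$ and $O(\varepsilon^2)$, where they are absolute. We assume throughout:

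**(H)** $A$ and $B$ agree on all invariants of degree at most $(1/4+\varepsilon)n^2$.

We regard the two vertex sets as disjoint. A *tuple* of vertices always lies in one graph, and its members are called *labels*. We write $x_{uv}$ for the matrix entries, and call the numbers occurring as entries *values*.

A *$k$-function of degree at most $m$* is a complex linear combination of functions $(v_1,\dots,v_k)\mapsto\sum_{v_{k+1},\dots,v_l}\Pi$. Here $\Pi$ is a product of at most $m$ entries $x_{v_iv_j}$ and any number of factors $[v_i=v_j]$. Degrees add under products, and do not increase under conjugation or summation over a label. The $0$-functions are invariant polynomials. A function has degree at most $m$ *on a set* if it agrees there with such a function.

Relative to a tuple, the *color* of a vertex $w$ is the vector listing $x_{ww}$, all $x_{v_iw}$, and all $[v_i=w]$. The *profile* of the tuple is the multiset of the $n$ colors.

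A *state of cost $m$* is the nonempty support of a $k$-function of degree at most $m$. We pass between states by appending labels and multiplying by functions. A state is *uniform* if its tuples share one profile. On a uniform state, every function of the color has degree less than $n$.

### A.2 Interpolation lemmas

We use the following principle. Suppose that, for each nonempty subset of a finite set $X$, a space of functions on $X$ contains a function that is nonzero at exactly one point of the subset. Then it contains all functions on $X$, since no nonzero measure can annihilate it.

**Lemma 5.** *Let $x_1,x_2,\dots$ be functions on a finite set $X$, each taking at most $a$ values, where $a\ge2$. Some polynomial in them has a nonempty support $X'$ on which they are all constant, and has degree at most $a\log_a(|X|/|X'|)$. Every function of the $x_i$ is a polynomial in them of degree at most $a\log_a|X|$.*

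*Proof.* If $x_i$ takes $k\ge2$ values, select a least frequent one by a Lagrange polynomial. This shrinks the set by a factor of at least $k$, at degree $k-1\le a\log_ak$. Repeat. The last claim follows from the principle. ∎

**Lemma 6.** *Let $N$ be a nonconstant random nonnegative integer with mean at most $m$. Some polynomial in $N$ of degree at most $2m+1$ is nonzero with probability in $(0,1/2]$.*

*Proof.* Let $l=\lfloor2m\rfloor$. If $N>l$ is possible, use $\prod_{i=0}^l(N-i)$ and Markov's inequality. Otherwise select a least likely value of $N$. ∎

**Lemma 7.** *Let $T$ be a set of tuples with positive weights. Suppose the indicator of each color has degree at most $a$ on $T$, where $a\ge n$.*

1. *Some function has a nonempty support $T'\subseteq T$ with a single profile, and has degree at most $3a\log_2(\operatorname{wt}T/\operatorname{wt}T')$.*
2. *If $T$ has $M$ profiles, every function of the profile has degree at most $3a\log_2M$ on $T$.*

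*Proof.* Let $N_c$ be the multiplicity of the color $c$, and let $I$ be the set of colors for which $N_c$ is nonconstant. For $c\in I$, the function $N_c$ has degree at most $\min(a,|I|)$. For the second bound, sum over all vertices a polynomial in the color that is $1$ at $c$ and $0$ on the rest of $I$. The colors outside $I$ contribute a constant.

Some $N_c$ with $c\in I$ has mean at most $n/|I|$. Lemma 6 therefore halves the weight at degree at most $2n+a$. Iterating proves (1). All functions used depend only on the profile, so (2) follows from the principle, giving each profile weight one. ∎

### A.3 The three stages

**Proposition 8.** *There are a uniform state $S_0$ with $\log|S_0|\le(\log n)^{O(1)}$ and a partition of each graph into named blocks, with the following properties.*

- *The block of a vertex is a function of its color.*
- *One block, called live, has $r_0$ vertices. The others, called dead, have at most $2\varepsilon n$ each.*
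- *For every $y$, the function $[x_{uv}=y]$ has degree at most $2\delta n^2$ on each pair of blocks.*
- *The cost of $S_0$ is at most $n(n-r_0)/4+o(n^2)$.*

**Proposition 9.** *At a further cost of $r_0^2/4+O(\varepsilon)n^2$ we reach a uniform state $S$ such that, for some $a\in[n,n\sqrt{\log n}]$:*

**(∗)** *Between any two colors at most $a$ values occur, over all tuples of $S$ together, and $a\log|S|=o(n^2)$.*

**Proposition 10.** *Let $S$ be a uniform state satisfying (∗). Let $\nu:S\to\mathbb C\setminus\{0\}$ be constant on isomorphism classes of labeled graphs. Then $\sum_S\nu g\ne0$ for some function $g$ of degree $o(n^2)$.*

These are proved in Appendices B, C and D. Notation introduced there is local to each appendix.

*Proof of Theorem 2.* Let $A,B$ be nonisomorphic. If (H) fails, they are separated in degree $(1/4+\varepsilon)n^2$. Otherwise let $f$ be the function defining the state of Proposition 9. Its degree is at most $(1/4+O(\varepsilon))n^2$. Apply Proposition 10 with $\nu=f$ on $A$ and $\nu=-f$ on $B$. The sum of $fg$ over all tuples is an invariant whose real or imaginary part separates $A$ from $B$. Finally let $\varepsilon\to0$. ∎

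*Proof of Theorem 3.* By Theorems 1 and 2 and centering, it remains to separate a cloud $X$ from a mirror image that is inequivalent under $SO(d)\times S_n$. Such an $X$ has rank $d$, and every automorphism of $X^TX$ is induced by a rotation.

Take $A=B=X^TX$ and the state $S$ of Proposition 9. Append $d$ labels one at a time. Each time, multiply by the Gram determinant of the new labels and restore uniformity by Lemma 7(1). This costs $d^2+O(a\log(n^d|S|))=o(n^2)$ and preserves (∗).

Let $f$ define the resulting state, and let $\det$ be the determinant of the last $d$ labeled points. Proposition 10 applies to $\nu=f\det$. The sum of $fg\det$ over all tuples is then an $SO(d)\times S_n$-invariant of degree at most $(1/2+O(\varepsilon))n^2$. It is nonzero at $X$ and changes sign under reflection. ∎

## B The First Stage: Proof of Proposition 8

### B.1 Hard types lie on curves

The *$j$-type* $\Phi_j(v)$ of a vertex lists the values at $v$ of a basis of the $1$-functions of degree at most $jn$. We identify a type with the set of vertices having it. The type determines the row polynomial
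$$P_v(y)=\prod_w(y-x_{vw})=\sum_ke_k(v)y^{n-k},$$
since $e_k$ has degree $k$ by Newton's identities.

Put $h_j=\delta n^2-jn$. A $j$-type is *easy* if its indicator has degree at most $h_j$, and *hard* otherwise. A hard $j$-type contains a hard $j'$-type for every $j'>j$. A measure on the $j$-types has *order $h$* if it annihilates every function of the $j$-type that has degree at most $h$. By linear duality, some measure of order $h_j$ has exactly the hard types as its support.

We use the following form of Theorem 1.13 of Banerjee (2024).

> Fix $N$ and $e$. There is a constant $f$ such that the following holds for large $t$. Let $Z\subset\mathbb P^N$ have fewer than $et-f$ points, and suppose every form of degree $t$ that vanishes at all but one of them vanishes at all of them. Then $Z$ lies on a curve of degree at most $e$.

For sets of at most $(e-1)t$ points, the threshold for $t$ can be taken independent of $N$. Indeed, a curve of degree $e$ spans a space of dimension less than $2e$. Generic projection to $\mathbb P^{2e}$ shows that the same is true of $Z$.

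There are at most $2n$ types. Taking $t=\lfloor h_j/(jn)\rfloor$, we find that the hard $j$-types lie on a curve of degree $O_j(1)$. Let $\mathcal C_j$ be such a curve of least degree. Any curve is cut out by polynomials of degree at most its own. Multiplying our measure by such polynomials shows that each component of $\mathcal C_j$ carries a nonzero measure of order $h_j-O_j(n)$ on hard types.

Call a component *moving* if $P$ is nonconstant on it. On its smooth projective model define a divisor $\mathbf w$ with real coefficients by
$$\mathbf w(\alpha)=\max_{k\ge1}\ \frac{\text{pole order of }e_k\text{ at }\alpha}{k},$$
and let $W=\deg\mathbf w$. We write $\mathcal L(\cdot)$ for the Riemann–Roch space of the integer part of a divisor.

**Lemma 11.** *On a moving component the following hold.*

1. *$1/n\le W\le O_j(1/n)$.*
2. *For $m=O(n^2)$, a subspace of codimension $O_j(\log^2n)$ in $\mathcal L(m\mathbf w)$ consists of polynomials in $\Phi_j$ that have degree at most $m+o(n^2)$ as $1$-functions.*
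3. *If the component carries a nonzero measure of order $h\ge\delta n^2/2$ whose support has $N$ types, then $h\le N/W+o(n^2)$.*

*Proof.* (1) The lower bound holds because some $e_k$ has a pole. A nonconstant $e_k$ takes each value at $O_j(1)$ points. So a Lagrange polynomial in $e_k$, times $O_j(1)$ linear functions of $\Phi_j$, isolates one point of the support of our measure. Hence $2nk\ge h_j-O_j(n)$, and $k\ge\delta n/3$. This gives the upper bound.

(2) Put $T=\log n$. Let $\Psi$ consist of $\Phi_j$ and the nonconstant powers $e_k^{\lfloor Tn/k\rfloor}$. Its pole divisor $H$ satisfies $H\ge(T-1)n\mathbf w$ and $\deg H=O_j(T)$. The image of $\Psi$ projects birationally to a plane curve of degree $\deg H$. So the polynomials of degree at most $i$ in $\Psi$ span at least $i\deg H-(\deg H)^2$ dimensions of $\mathcal L(iH)$, which has dimension at most $i\deg H+1$. Take $i=\lceil m/((T-1)n)\rceil$.

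(3) By Riemann–Roch, $\mathcal L(m\mathbf w)$ interpolates all functions on the $N$ points when $m=(N+O_j(1))/W$. By (2), the functions of degree $m+o(n^2)$ have codimension $c=O_j(\log^2n)$ on these points. Multiply the measure by $1,\phi,\dots,\phi^c$, where $\phi$ is a generic linear form in $\Phi_j$. Since $N>h/(jn)>c$, this gives $c+1$ independent measures of order $h-cjn$. Hence $h-cjn\le m+o(n^2)$. ∎

If $P$ has degree $\theta$ as a map from a moving component onto its image, then $W\ge\theta/n$. By (3), the component contains at least $(\delta-o(1))\theta n$ hard types. The sum $\theta_j$ of these degrees over all moving components is therefore at most $3/\delta$.

By Bézout's theorem, each moving component of $\mathcal C_j$ is the projection of one of $\mathcal C_{j+1}$. So $\theta_j$ is nondecreasing in $j$. Pass to a subsequence on which each $\theta_j$ is eventually independent of $n$. Then there is a constant $j_0$ such that, for each $j\ge j_0$ and large $n$, projection identifies the moving parts of $\mathcal C_j$ and $\mathcal C_{j_0}$ birationally.

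Let $\Gamma$ be their common smooth projective model. It has $O(1)$ components, each of genus $O(1)$. Each $\Phi_j$ is a rational map on $\Gamma$ whose pole divisor has degree $O_j(1)$. Call $v$ a *$j$-sample* of $\xi\in\Gamma$ if $\Phi_j(v)=\Phi_j(\xi)$.

### B.2 Edges between samples

Let $F$ be the smooth projective model of those components of $\{(\xi,y):P_\xi(y)=0\}$ on which $y$ is nonconstant. The projection $\pi:F\to\Gamma$ is onto. Since $y$ is a root of $P$, at a point $z$ with ramification index $e$ we have
$$\text{pole order of }y\text{ at }z\ \le\ e\,\mathbf w(\pi z).\tag{1}$$
By Lemma 11(1), $y$ has degree $O(1)$, and $e=\Omega(n)$ at its poles. So on each component of $F$, the map $\pi$ has degree $\Theta(n)$, and $y$ is a root of $P$ of some multiplicity $\kappa=O(1)$.

Let $\mathcal E$ be the smooth model of $\{(z_1,z_2)\in F\times F:y(z_1)=y(z_2)\}$. It carries the function $y$, of degree $O(1)$, and two maps $\pi,\pi'$ to $\Gamma$, of degree $\Theta(n)$ on each component. The function field of a component of $F$ or $\mathcal E$ is generated by $y$ and a function of degree $O(n)$. Its genus is therefore $O(n)$, and so is the total ramification of $\pi$ and $\pi'$.

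For $z\in F$ put
$$R_z(X)=P_{\pi z}(X)/(X-y)^\kappa,\qquad L_z(X)=R_z(X)/R_z(y).$$
The coefficients of $R_z$ are linear combinations of the $e_ky^i$ with $i\le n$. So those of $L_z$ have a common pole divisor of degree $O(n)$. For all but $O(n)$ points $z$, and any $j$-sample $v$ of $\pi z$, we have $L_z(x_{vw})=[x_{vw}=y(z)]$, and exactly $\kappa$ vertices $w$ satisfy this condition.

**Lemma 12.** *For each $j\ge j_0$ there is a $j'$ such that the following holds for all but $O_j(n)$ points $z\in F$. If $v$ is a $j'$-sample of $\pi z$ and $x_{vw}=y(z)$, then $w$ is a $j$-sample.*

*Proof.* Let $g$ be a polynomial of bounded degree in $\Phi_j$ that vanishes on the moving components and at no other type. For $j'$ large, the sums $\sum_wL_z(x_{vw})g(w)^i$ with $1\le i\le\kappa$ are given by rational functions of $z$ of degree $O_j(n)$. It suffices to show that they vanish identically. For this we find $\Omega(n^2)$ zeros on each component of $F$.

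Fix $j''$ much larger than $j'$. The component has $\Omega(n^2)$ points $z$ over hard $j'$-types. Since $y$ has bounded degree, $\Omega(n^2)$ of them have a value $y(z)$ that occurs only $O(1)$ times in $A$ and $B$, and that is not a root of $P$ on a non-moving component of $\mathcal C_{j''}$. Take such a $z$, with $v$ and $w$ as in the statement. Let $\tau$ be the $j$-type of $w$, and consider
$$N(v')=\sum_{w'}[w'\in\tau]\,[x_{v'w'}=y(z)].$$

All vertices of $\tau$ have the same row values, so $\deg N\le\deg1_\tau+n$. The function $N$ is constant and nonzero on the $j'$-type of $v$. Indeed, this type determines the moments up to order $\kappa$ of the $\kappa$-element multiset $\{\Phi_j(w'):x_{v'w'}=y(z)\}$, and hence the multiset itself.

The support of $N$ has $O(1)$ vertices. Multiplying by $O(1)$ linear functions of $\Phi_{j'}$ therefore gives the indicator of the hard type of $v$. Hence $\deg1_\tau>h_{j'}-O_{j'}(n)\ge h_{j''}$, and $\tau$ contains a hard $j''$-type. That type has $y(z)$ in its row, so it lies on a moving component. Thus $g(w)=0$. ∎

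The set of $j$-samples decreases with $j$, and we may assume that its size divided by $n$ converges for each $j$. Let $J=J(n)\to\infty$ so slowly that the proportion of $J$-samples tends to the infimum of these limits, and that everything above holds for $j=J$ with each $O_J(1)$ at most $\log n$. From now on, *sample* and *type* refer to $J$. Let $U\subset\Gamma$ be the set of points that have a sample. It has $\Theta(n)$ points on each component.

The rows of vertices that are $j$-samples but not samples account for at most $\eta_jn^2$ points of $F$, where $\eta_j\to0$ as $j\to\infty$. So Lemma 12 gives:

**(C)** For all but $o(n^2)$ points $z\in F$: if $v$ is a sample of $\pi z$ and $x_{vw}=y(z)$, then $w$ is a sample.

Fix a generic linear form $\phi$ in $\Phi_{j_0}$. For $z=(z_1,z_2)\in\mathcal E$ define the *selector*
$$L_z(v,w)=L_{z_1}(x_{vw})\prod_{z_3}\frac{\phi(w)-\phi(\pi z_3)}{\phi(\pi z_2)-\phi(\pi z_3)},$$
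where $z_3$ runs over the $O(1)$ points of $F$ other than $z_2$ with $y(z_3)=y(z)$. This is a $2$-function of degree $O(n)$. Its coefficients are rational in $z$, with a common pole divisor of degree $O(n)$.

Call the following values *bad*:

- those occurring in more than $\log n$ entries of $A$ and $B$;
- the constant roots of $P$ on components of $\Gamma$, and the roots of $P$ at singular points of $\mathcal C_J$;
- the values of $y$ at the exceptions in (C), at ramification points of $\pi$ or $\pi'$, and at points where an ingredient of a selector has a pole or a denominator vanishes.

All other values are *good*, and a point of $\mathcal E$ is good if its value is. There are $o(n^2)$ bad points, even when counted with ramification indices. A vertex with a good value in its row is a sample of at most one point.

If $z$ is good and $v$ is a sample of $\pi z$, then $L_z(v,\cdot)$ is the indicator of the samples $w$ of $\pi'z$ with $x_{vw}=y(z)$. Their number is a rational function of $z$ of degree $O(n)$. It takes boundedly many values at $\Omega(n^2)$ points of each component of $\mathcal E$, so it is constant on each component.

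Fix a component $\Gamma_1$ of $\Gamma$. By (C), this constant is positive on some component $E$ with $\pi(E)=\Gamma_1$. It is then also positive on the component $\bar E$ obtained by exchanging $z_1$ and $z_2$. Put $\Gamma_2=\pi'(E)$, which may equal $\Gamma_1$. Let $\mu$ be the degree of $E$ over its image in $\Gamma_1\times\Gamma_2$.

### B.3 The correspondence has finite classes

**Lemma 13.** *We have $\mu=O(1)$. There is a map $t$ of degree $M=\Theta(n)$ from $\Gamma_1\cup\Gamma_2$ onto a smooth irreducible curve, with $t\pi=t\pi'$ on $E$. There is also a constant $\ell$ such that all but $o(n)$ points of $U\cap(\Gamma_1\cup\Gamma_2)$, called typical, satisfy the following.*

1. *They lie in $O(1)$ fibers of $t$. Each of these fibers has $\Omega(n)$ typical points on each $\Gamma_i$, and its points outside $U$ have total multiplicity $o(n)$.*
2. *From any sample of a typical point, paths of at most $\ell$ good values reach a set of $\mu M-o(n)$ vertices. These are samples of points in the same fiber, with $O(1)$ of them for each point.*

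*Proof.* *Step 1: $\mu=O(1)$.* There are $\Omega(n^2)$ good points $z\in E$ over $U$. There are only $2n$ vertices, and $\pi,\pi'$ have degree $O(n)$. So for half of these points, both $\pi z$ and $\pi'z$ have $O(1)$ samples. Such a pair comes from $O(1)$ good points $z$, since $y(z)$ is an entry between their samples. The image of $E$ thus has $\Omega(n^2)$ points over the $O(n)$ points of $U$. It therefore has degree $\Omega(n)$ over $\Gamma_1$.

*Step 2: walks are usually good.* Join $\pi z$ to $\pi'z$ for each $z\in E\cup\bar E$. Fix $i\in\{1,2\}$ and a constant $\ell$. Consider the walks of length at most $\ell$ from the generic point of $\Gamma_i$. They are all defined over one finite cover of $\Gamma_i$. We specialize them at a random point of this cover: choose a uniform point of $U\cap\Gamma_i$, and then a point above it with probability proportional to its ramification index.

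The first $s$ steps of a walk generate a subcover, of some degree $T$. On it, the $s$-th step is a map to $\mathcal E$ of degree $O(T/n)$, and its endpoint is a map to $\Gamma$ of degree $O(T)$. Suppose the earlier steps specialize to good points and the $s$-th step to $z$. Then the ramification index of the subcover is at most the index $e_z$ of $\pi$ at $z$. This event therefore has probability $O(e_z/n^2)$. Summing over $s$ and over bad $z$ shows that each walk is good with probability $1-o(1)$, uniformly over walks.

*Step 3: different endpoints give different vertices.* A good walk can be followed from any sample of its starting point, along a path on which all its selectors equal $1$. The path ends at a sample of the specialized endpoint.

Take two walks with different generic endpoints, and let $T$ be the degree of the cover they generate. Where both are good, count the pairs of paths that follow them from a common sample and end at the same vertex. By the formula for the selectors, this count is a rational function of degree $O(T)$. Both walks are good at $\Omega(Tn)$ points over $U$. Their endpoints coincide at only $O(T)$ points, and at all the other good points the count is zero. So the count vanishes identically. Such paths therefore never end at the same vertex, even where the specialized endpoints coincide.

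*Step 4: finiteness.* Let $M_\ell$ be the number of generic endpoints. For each one choose $\mu$ walks that differ only in the value of their last step. When they are good these values remain distinct, so the walks lead to $\mu$ distinct vertices. By Steps 2 and 3, $\mu M_\ell\le(1+o(1))n$ for every fixed $\ell$.

Each generic point has $\Omega(n)$ neighbors by Step 1. Along a geodesic, the neighborhoods of every third point are disjoint. So the connected component of the generic point has bounded diameter $\ell$, and size $M=\Theta(n)$. Sending a general point to its component, viewed as a point of $\operatorname{Sym}^M\Gamma$, defines $t$.

*Step 5: typical points.* By Markov's inequality, all but $o(n)$ points $\xi\in U\cap\Gamma_i$ admit a specialization at which the chosen walks are good for all but $o(n)$ endpoints. Call these points typical. Typical points in different fibers reach disjoint sets of $\Omega(n)$ vertices, so only $O(1)$ fibers occur. On a subsequence, each such fiber has either $\Omega(n)$ or $o(n)$ typical points. We discard the fibers of the second kind.

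The $M$ endpoints specialize to the points of the fiber of $\xi$, each as often as its multiplicity. Good steps are unramified for $\pi$ and $\pi'$, so they preserve multiplicity. Hence all but $o(n)$ of the total multiplicity lies on points of $U$ that have the same multiplicity as $\xi$. The $\Omega(n)$ typical points of the fiber thus share one multiplicity, which must be $O(1)$. The remaining assertions follow. ∎

### B.4 The cost of entering a class

**Lemma 14.** *The indicator of the type of a typical point of $\Gamma_1$ has degree at most $nM/4+o(n^2)$.*

*Proof.* *Step 1: ramification at infinity.* Let $z\in E$ be a pole of $y$, and put $\alpha=\pi z$, $\beta=\pi'z$. Let $p,q$ be the ramification indices of $t$ at $\alpha,\beta$. The image of $E$ lies in the fiber product of $\Gamma_1$ and $\Gamma_2$ over $t$. So the indices of $\pi$ and $\pi'$ at $z$ are at most $\mu q/\gcd(p,q)$ and $\mu p/\gcd(p,q)$. Both indices are $\Omega(n)$ by (1). Hence $p,q=\Omega(n)$ and $p\ne q$, so that $\alpha\ne\beta$.

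Let $\mathbf w'$ be the restriction to $\Gamma_1$ of the divisor $\alpha/(\mu q)+\beta/(\mu p)$. By (1), $\mathbf w'\le\mathbf w$. Let $M_i$ be the degree of $t$ on $\Gamma_i$. If $\Gamma_1=\Gamma_2$, then $p+q\le M$. Otherwise $p\le M_1$, $q\le M_2$ and $M_1+M_2=M$. In both cases
$$M_1/\deg\mathbf w'\le\mu M^2/4.\tag{2}$$

Since $\Gamma_1$ has bounded genus and $p\to\infty$, the Riemann–Hurwitz formula shows that the target of $t$ is $\mathbb P^1$. Normalize so that $t(\alpha)=\infty$. The point $\alpha$ is not in $U$ and has multiplicity $\Omega(n)$, so this fiber has no typical points.

*Step 2: the two graphs occupy the same fibers.* Say that a graph *occupies* a fiber if it contains a sample of a typical point in it. Let $\sigma$ be the larger of the numbers of fibers occupied by $A$ and by $B$. By Lemma 13(2),
$$\sigma\mu M\le n+o(n).\tag{3}$$

Suppose the fiber $t=b$ is occupied by only one graph. Let $Q$ be a polynomial of degree at most $2\sigma-1\le\sigma^2$ that is $1$ at $b$ and $0$ at all other occupied fibers. Write the pole divisor of $t$ on $\Gamma_1$ as $\mu pq\,\mathbf w'+R$, with $R$ effective. Let $Z$ be the sum of the $o(n)$ points of $U\cap\Gamma_1$ that are not typical. Choose $m$ so that the divisor $m\mathbf w'-\sigma^2R-Z$ has degree $\sqrt n$.

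Its Riemann–Roch space has dimension at least $\sqrt n-O(1)$. By Lemma 11(2), that space contains some $s\ne0$ such that $s$ and $sQ(t)$ are given by functions of the type, of degrees $m+o(n^2)$ and $m+\sigma^2\mu pq+o(n^2)$. The sum of these degrees is $\sigma^2\mu\Lambda+o(n^2)$, where
$$\Lambda=\frac{pq\,(2M-p-q)}{p+q}\quad\text{if }\Gamma_1=\Gamma_2,\qquad\Lambda=q\,(2M_1-p)\quad\text{otherwise}.$$

In the first case, $\Lambda\le(p+q)(2M-p-q)/4\le M^2/4$. In the second case, the same construction on $\Gamma_2$ gives $p(2M_2-q)$. The product of the two expressions is at most $M_1^2M_2^2$, so one of them is at most $M^2/4$. We may assume in this step that it is the one for $\Gamma_1$.

Let $g$ be a polynomial in $\Phi_J$, of degree at most $\log n$, that vanishes on the other components of $\mathcal C_J$ but at no typical point of $\Gamma_1$. By (3), the $1$-function
$$f=|g|^2\,\bar s\cdot sQ(t)$$
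has degree at most $n^2/4+o(n^2)$.

By (H), easy types have equally many vertices in $A$ and in $B$. On hard types, $f$ vanishes except at typical points of the fiber $t=b$, where it equals $|gs|^2$. There are $\Omega(n)$ such points, and $s$ vanishes at no more than $\sqrt n$ of them. Their samples all lie in one graph. So $f$ has different sums over $A$ and $B$, contradicting (H).

*Step 3: conclusion.* There are thus only $\sigma$ occupied fibers, and $|U\cap\Gamma_1|\le\sigma M_1+o(n)$. By Lemma 11(3), (2) and (3), a nonzero measure on the types of $\Gamma_1$ has order at most $nM/4+o(n^2)$. In particular, $h_J$ obeys this bound.

Suppose the indicator in the statement has degree greater than some $h\ge h_J$. Duality gives a measure of order $h$ that is nonzero at this type and is supported on hard types. Multiplying by a polynomial $g$ as above gives a nonzero measure of order $h-o(n^2)$ on $\Gamma_1$. The bound follows. ∎

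### B.5 Choosing the labels

Choose $E$ as above for every component of $\Gamma$. Call a point *regular* if it is typical for the choice made for its own component. All but $o(n)$ points of $U$ are regular.

Outside a set $U'$ of size $o(n)$, every point of $U$ is joined to regular points by $\Omega(n)$ good points of its curve $E$. Each regular point has at most $\log n$ samples, so this gives $\Omega(n/\log n)$ distinct regular neighbors. By random choice, there is a set $R$ of $O(\log^2n)$ regular points such that every sample of a point of $U\setminus U'$ is joined by a good value to a sample of $R$.

Declare a vertex dead if it is joined by a good value to a sample of $R$, and name its block by the least such value. Each dead block has at most $\log n$ vertices in the two graphs together. Let $r_0$ be the number of live vertices of $A$. If $\Gamma$ is empty, no labels are used and all vertices are live.

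Let $v_1,\dots,v_k$ be the samples of $R$ in $A$, so that $k=O(\log^3n)$. Choose a maximal subfamily whose pairwise distances in the graph of good values exceed $2\ell$, taking the largest $\ell$ over the components. By Lemma 13(2), its members reach disjoint sets. Each of these sets contains at least $M-o(n)$ dead vertices, for the corresponding $M$. So the subfamily has $O(1)$ members. By Lemma 14, we can require labels to have their types at a total cost of at most $n(n-r_0)/4+o(n^2)$.

Each of these labels now ranges over at most $\log n$ vertices. Every other $v_i$ is joined to the subfamily by a path of at most $2\ell$ good values. Append labels along these paths, requiring the same values. Each requirement costs $O(n\log n)$, and again confines the new label to at most $\log n$ vertices.

Finally, require each label to have the same type as in our chosen tuple of $A$, and use Lemma 7(2) to require the same profile. This costs $n(\log n)^{O(1)}$. The result is a uniform state $S_0$ with $\log|S_0|\le(\log n)^{O(1)}$.

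By Lemma 14 and (H), each point of $R$ has equally many samples in $A$ and in $B$. So in every tuple of $S_0$, the labels corresponding to $v_1,\dots,v_k$ are exactly the samples of $R$ in that graph. Blocks are therefore functions of the color.

It remains to bound the degree of $[x_{uv}=y]$. A pair involving a dead block has $O(n\log n)$ values, so consider a live vertex $u$. A live vertex of hard type lies on a non-moving component or is a sample of $U'$. The rows of such vertices contain $o(n^2)$ values. Let $L$ interpolate $[x=y]$ on these values, and let $L_\tau$ do so on the row of the type $\tau$. Then
$$[x_{uv}=y]=\sum_{\tau\text{ easy}}1_\tau(u)L_\tau(x_{uv})+\Big(1-\sum_{\tau\text{ easy}}1_\tau(u)\Big)L(x_{uv}).$$
This has degree at most $\delta n^2+o(n^2)$. ∎

## C The Second Stage: Proof of Proposition 9

Call a value *thin* if it is not a diagonal entry and occurs at most $\varepsilon n$ times in every row. At most $2n+2n/\varepsilon$ values are not thin.

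We construct uniform states $S_0,S_1,\dots$ and refine the blocks as we go. Each step appends one label or a pair of labels. Two tuples are *equivalent* if they lie in the same graph and agree after we forget the labels of $S_0$ and the order within each pair. The named blocks will depend only on the equivalence class. Let $\|S\|$ be the number of classes in $S$, so that $\|S_0\|\le2$.

For a state $S$, count the values occurring between two given blocks, over all its tuples. Let $K$ be the largest such count, or $2\delta n^2$ if that is smaller. Then $[x_{uv}=y]$ has degree at most $K$ on every pair of blocks, and $K$ never increases. While $K\ge n/\varepsilon^4$, choose a pair of blocks with at least $K$ values. At least $(1-\varepsilon)K$ of them are thin. We use one thin value $y$, chosen below, in one of two ways.

**Edge step.** Both blocks are the live block, of size $r$. Append live labels $u,v$ with $x_{uv}=y$. Let $N(u)$ be the set of live vertices joined to $u$ by a thin value, and put $g=|N(u)\cup N(v)|$. These $g$ vertices become dead, grouped by the least thin value joining them to $u$ or $v$. Put $\beta=rg/2$.

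**Vertex step.** The blocks are $b,b'$, and $b$ is dead. Append a label $u\in b$ that is joined to $b'$ by $y$. Let $k$ be the number of thin values between $u$ and $b'$. Split off their level sets from $b'$ as dead blocks. The number of dead blocks grows by at least $k-1$. Put $\beta=2\varepsilon nk$.

Either requirement costs at most $K+2n$. Dead blocks keep size at most $2\varepsilon n$, and $\beta$ is determined by the new profile.

Give each extended tuple, and each class of extended tuples, the weight $1/\beta$. Summed over all thin $y$, the classes extending a given class have weight at most $1$. For a vertex step this is because $|b|\le2\varepsilon n$. For an edge step it is because
$$\sum_{\{u,v\}}\frac2{rg}\le\frac1r\sum_{\{u,v\}}\Big(\frac1{|N(u)|}+\frac1{|N(v)|}\Big)\le1 .$$
Likewise, the tuples extending a given tuple have weight at most $2$. By Markov's inequality we can choose an occurring thin value $y$ for which the classes have total weight at most $\|S\|/((1-2\varepsilon)K)$, and the tuples have total weight at most $2|S|/(\varepsilon K)$.

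**Restoring uniformity.** Suppose more than $16n$ values occur in the rows of the new labels, over all tuples. Each class sees at most $2n$ of them, so some value is seen by at most $1/8$ of the class weight. Requiring it to occur in these rows costs at most $K+2n\le K\ln8$. Repeat until at most $16n$ values remain. Every color indicator then has degree at most $33n$, and we apply Lemma 7(1) with the tuple weights.

We obtain a uniform state $S'$, on which $\beta$ is constant. The whole step has cost at most
$$K+2n+K\ln\frac{\beta\,\|S\|}{(1-2\varepsilon)K\,\|S'\|}+150\,n\ln\frac{2\beta\,|S|}{\varepsilon K\,|S'|},\tag{4}$$
and
$$|S'|\le\frac{2\beta}{\varepsilon K}\,|S|.\tag{5}$$

Call a vertex step *idle* if $k=1$. An idle step decreases $|S|$ by (5), and there are at most $2n$ other steps. So the process terminates.

**Total cost.** Since $K$ never increases, partial summation bounds the sum of the terms $K\ln(\|S\|/\|S'\|)$ by $2\delta n^2\ln2$. The terms $150n\ln(|S|/|S'|)$ sum to at most $150n\ln|S_0|=o(n^2)$. What remains of (4) is at most
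$$\rho=K\Big(1+\varepsilon+\ln\frac{\beta}{(1-2\varepsilon)K}\Big)+150\,n\ln\frac{2\beta}{\varepsilon K}\ \le\ (1+O(\varepsilon))\,\beta,$$
using $1+\ln x\le x$. We sum $\rho$ over four kinds of steps.

- Idle steps have $\rho\le0$.
- Over the other vertex steps, $\sum\beta\le4\varepsilon n^2$, since there are at most $n$ blocks.
- There are at most $1/\varepsilon$ edge steps with $g>\varepsilon n$. Each has $\rho\le K(2+\ln(n^2/K))+o(n^2)=O(\varepsilon^2)n^2$.
- For the other edge steps, write $\beta=(r^2-(r-g)^2)/4+g^2/4$. This sums to at most $r_0^2/4+\varepsilon n^2/4$.

So every initial segment of the process costs at most $r_0^2/4+O(\varepsilon)n^2$.

**When to stop.** For $1\le l\le I=\lceil\log\log\log n\rceil$ put $a_l=2^ln/\varepsilon^4$. Let $S^{(l)}$ be the first state with $K\le a_l$. By (5),
$$\sum_la_l\ln\frac{|S^{(l)}|}{|S_0|}\ \le\sum_{\text{non-idle steps}}\frac{2\beta}{\varepsilon K}\sum_{l:\,a_l<K}a_l\ \le\ \frac4\varepsilon\sum_{\text{non-idle steps}}\beta\ =\ O(n^2).$$
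Since $I\to\infty$, some $l$ has $a_l\ln|S^{(l)}|=o(n^2)$. Colors refine blocks, so $S^{(l)}$ satisfies (∗) with $a=a_l$. ∎

## D The Third Stage: Proof of Proposition 10

Whenever we append labels or multiply by a function, we replace $\nu$ by the corresponding product. It remains constant on isomorphism classes.

### D.1 Sparsification

**Lemma 15.** *At cost $o(n^2)$, and preserving uniformity and (∗), we can arrange the following. There is a symmetric function $\bar x$ of two colors such that, for every tuple of $S$, the error matrix*
$$E_{uw}=x_{uw}-\bar x(\operatorname{color}u,\operatorname{color}w)\quad(u\ne w),\qquad E_{uu}=0,$$
*has at most $\Delta'=(\log n)^{O(1)}$ nonzero entries in each row.*

*Proof.* *Attempts.* Suppose we want to append one or two labels with a prescribed profile $\tau$ that does occur. Color indicators on the extended tuples have degree $O(a)$. At most $n^3$ profiles are *common*, meaning shared by at least $|S|/n$ extended tuples. By Lemma 7(2), at cost $O(a\log n)$ we can remove all common profiles other than $\tau$ while keeping $\tau$. We then apply Lemma 7(1).

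The new state $S'$ either has profile $\tau$, which we call a *success*, or satisfies $|S'|<|S|/n$. The cost is $O(a\log(n^3|S|/|S'|))$. So a sequence of attempts with $s$ successes is finite, costs $O(as\log n+a\log|S|)$, and increases $\log|S|$ by at most $2s\log n$. We will have $s=O(n/\log^2n)$, which is affordable. Put $\Delta=\lceil\log^3n\rceil$.

*Step 1.* For each vertex $u$ and each color class, fix a most frequent value of the row of $u$ on that class. Let $\operatorname{err}(u)$ count the entries of the row that differ from these values. While some tuple has a vertex with $\operatorname{err}(u)>\Delta$, attempt to label such a vertex. A success lowers $\sum_C|C|\log_2|C|$, taken over the color classes, by at least $\Delta$. So there are at most $n\log_2n/\Delta$ successes. Afterwards $\operatorname{err}\le\Delta$ everywhere, and this persists under refinement.

*Step 2.* At this moment each tuple has at most $n/\Delta$ vertices that are counted in $\operatorname{err}(u)$ for more than $\Delta^2$ vertices $u$. While some tuple has two vertices of equal color whose rows differ in more than $2\Delta^2$ places, attempt to label such a pair. Each success labels a new one of those $n/\Delta$ vertices. Afterwards, rows of equal color differ in at most $2\Delta^2$ places.

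*Step 3.* Call the present color classes *cells*, and call a cell *big* if it has more than $\Delta^2$ vertices. Label $2\Delta+1$ distinct vertices in each big cell, one at a time, restoring uniformity after each. These $O(n/\Delta)$ labels are also affordable.

For $w$ in a big cell, predict $x_{uw}$ by the majority value between $u$ and the labels of that cell. This is the most frequent value of the row of $u$ on the cell, and it depends only on the new colors. For fixed $u$ the prediction fails at most $\Delta$ times. For fixed $w$ it fails at most $2\Delta^2(2\Delta+1)$ times, by Step 2. This defines $\bar x$ when one of the two cells is big. If both are big, we use one of the two predictions for each unordered pair of colors.

*Step 4.* Call a pair of cells *pure* for a tuple if only one value occurs between them. By Steps 1 and 2, a cell that is not big belongs to at most $3\Delta^4$ impure pairs.

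Suppose a pair of such cells is pure for at least half of the tuples, but not always with the same value. Require a least common one of these values to occur between the cells. This costs $a+2n$ and removes at least a quarter of $S$. After a total cost of $O(a\log|S|)$, no such pair remains.

Let $\bar x$ be the common value on the pairs that are pure for at least half of the tuples, and $0$ on the others. Each cell belongs to at most $6\Delta^4$ pairs of the latter kind. So this step adds at most $9\Delta^6$ errors to each row. ∎

### D.2 A witness that uses the colors

For a loopless multigraph $H$ with colored vertices, define a function on $S$ by
$$Y_H=\sum_\phi\prod_{ij\in H}E_{\phi(i)\phi(j)},$$
where $\phi$ runs over the color-preserving maps into the graph. The sum over injective maps differs from $Y_H$ by a combination of $Y_{H'}$, where $H'$ has as many edges as $H$ and fewer vertices. Write $\int f=\sum_S\nu f$.

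Choose $\lambda\to\infty$ with $\lambda\le\log\log n$ and $\lambda a\log|S|=o(n^2)$. Put $\ell=\lceil\lambda a/n\rceil$, so that $\ell!=n^{o(1)}$.

**Lemma 16.** *Some $H$ with $o(n^2)$ edges has $\int Y_H\ne0$.*

*Proof.* Color $\{1,\dots,n\}$ according to the profile. Transport $\nu$ along all color-preserving bijections to get a measure on error matrices. Tuples that give the same matrix are isomorphic, so this measure is nonzero. It suffices to find a polynomial of degree $o(n^2)$ in the entries with nonzero integral. Each entry takes at most $a$ values.

Let $F$ be maximal under inclusion among the support graphs of these matrices, and multiply by $\prod_{e\in F}E_e$. This costs at most $n\Delta'$. Now all remaining matrices have support $F$.

The matrices have at most $|S|\,n^{n/\ell}\Delta'^{\,n}$ restrictions to the union of the components of $F$ with more than $\ell$ vertices. By Lemma 5 we fix one restriction, at degree $an/\ell+o(n^2)=o(n^2)$.

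Call the other components *slots*. The measure is invariant under the color-preserving automorphisms of their union, and is supported on at most $|S|$ orbits. It suffices to reduce to one orbit. An orbit is determined by the numbers $N_\theta$ of slots that carry each isomorphism class $\theta$ of colored weighted graphs.

Let $I$ be the set of $\theta$ for which $N_\theta$ is nonconstant, and let $m$ be the total number of vertices of these $\theta$. Over the orbits, some $N_\theta$ with $\theta\in I$ has mean at most $n/m$. There are three cases.

- *$m>2n$.* This $\theta$ occurs in fewer than half of the orbits. Choose a slot that can carry it. At most $2n$ classes occur in half of the orbits or more. By Lemma 5 we exclude all their labeled forms from this slot, while keeping $\theta$, at degree $2a$. Next apply Lemma 5 to the pairs (orbit, content of the slot) to fix the content. If the number of orbits drops by a factor $k$, then $k\ge2$, and the cost is at most $2a+a\log_ak$. We stop regarding this component as a slot, which restores invariance.

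- *$\ell!\le m\le2n$.* On a slot, the members of $I$ have at most $m\,\ell!\le m^2$ labeled forms, which use at most $\ell m$ values. By Lemma 5, a polynomial of degree $2\ell m$ recognizes $\theta$ among them. Average it over the automorphisms of the slot, and sum over all isomorphic slots. This gives $N_\theta$ up to an additive constant. Lemma 6 now halves the number of orbits at degree at most $8\ell n$.

- *$m<\ell!$.* The same construction with ordinary interpolation gives every $N_\theta$ in degree at most $\ell!^2$. We fix all of them at degree at most $n\,\ell!^3=o(n^2)$, which leaves one orbit.

The first two cases cost $O((a+\ell n)\log|S|)=o(n^2)$ in total. ∎

### D.3 Removing the colors

The function $Y_H$ is a monomial in the functions $Y_\theta$ with $\theta$ connected. Call a color *small* if it has at most $\lambda$ vertices, and call a component small if it uses a small color.

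Order the monomials first by fewest edges, then by fewest vertices, then by most small components, and finally lexicographically. This order is compatible with multiplication. Let $H$ be the first monomial with $\int Y_H\ne0$. By Lemma 16 it has $o(n^2)$ edges.

For a coloring $\gamma$ of the underlying multigraph of $H$, put $\tau(\gamma)=\int Y_{(H,\gamma)}$. By minimality, $\tau(\gamma)$ does not change if we sum over injective maps only. Nor does it change if we then replace each $E_{uw}$ by $x_{uw}$, since the additional terms have fewer edges. Thus
$$\tau(\gamma)=\int\ \sum_{\substack{\phi\text{ injective}\\ \text{with colors }\gamma}}\ \prod_{ij\in H}x_{\phi(i)\phi(j)}.\tag{6}$$
In particular $H$ has at most $n$ vertices, and each small component occurs in it at most $\lambda$ times.

The divisors of the monomial $Y_H$ are linearly independent on $S$. To see this, multiply a relation among them by the cofactor in $Y_H$ of its last term, and integrate. Only that term survives. So $H$ has at most $\log_2|S|$ distinct components, and hence at most $z=\lambda\log_2|S|=o(n)$ small components. By the choice of order, the bound $z$ holds for every coloring $\gamma$ with $\tau(\gamma)\ne0$.

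Identify colors with numbers through a generic linear form. We construct a polynomial $\psi(\gamma)$ that is nonzero at exactly one point of the support of $\tau$.

1. Suppose some remaining coloring has a small color at a vertex $i$ of an unmarked component. Multiply by $\prod(\gamma_i-c)$ over the at most $n/\lambda$ colors $c$ that are not small, and mark the component. This happens at most $z$ times.
2. Unmarked components now use no small colors. Fix their colors, at degree at most $n/\lambda$ per vertex.
3. Each remaining coloring of the marked components comes from a homomorphism into the support graph of some error matrix. So there are at most $|S|\,n^z\Delta'^{\,n}$ of them. Lemma 5 fixes one at degree at most $n\log_n(|S|\,n^z\Delta'^{\,n})=o(n^2)$.

Hence $\deg\psi=o(n^2)$. The function
$$g=\sum_{\phi\text{ injective}}\psi(\text{colors of }\phi)\prod_{ij\in H}x_{\phi(i)\phi(j)}$$
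has degree $o(n^2)$, and by (6) we have $\int g=\sum_\gamma\psi(\gamma)\tau(\gamma)\ne0$. ∎
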